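# Optimal Model Sparsity for Federated Learning with Compressible Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods that store the model in a sketch keep it $k$-sparse throughout training, on the grounds that gradients are compressible. However, a model is a sum of many gradients, and their large coordinates need not agree. We determine how large $k$ must be. Consider a non-convex $L$-smooth loss with initial gap $\Delta$, and suppose that deleting the $s$ largest entries of any gradient leaves at most a fraction $\tau\le 1/2$ of its norm. We prove that
$$k=\Theta\Big(s+s\,\frac{\log(L\Delta/\varepsilon^2)}{\log(1/\tau)}\Big)$$
nonzero weights are necessary and sufficient to reach gradient norm $\varepsilon$ in a number of rounds independent of the dimension $d$. The upper bound is attained by a count sketch algorithm that runs over a noisy multiple access channel. Below the threshold, every randomized algorithm needs $d^{\Omega(s)}$ queries, even with exact gradients and unlimited memory. The logarithm is a cost of training sparsely: dense training finds an $\varepsilon$-stationary model with only $2s$ nonzero weights.

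## 1 Introduction

Edge devices that train a large model over a wireless channel can afford to exchange only a small part of it. Federated Proximal Sketching (FPS), due to Gattani, Zhang and Dasarathy (2024), addresses this by accumulating gradient steps in a count sketch and using the $k$ heaviest coordinates as the model. Its analysis assumes that gradients obey a power law. The authors also report that the effective number of significant coordinates is nearly the same for gradients and models. It is about 5000 for both on KDD10, and about 85 and 75 on KDD12.

This suggests a question: **does compressibility of the gradients alone guarantee that a small model can be trained, and how small can it be?** Lemma 1 of that paper transfers the power law from gradients to their sum by treating the ranking of coordinates as fixed in time. If the ranking changes, $T$ gradients with $s$ heavy coordinates each may leave $sT$ significant weights.

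We answer the question up to absolute constants. Write $\kappa=L\Delta/\varepsilon^2$. Our contributions are as follows.

- **An algorithm with logarithmic model size.** Federated Sketching with Erosion (FSE) steps along the heavy gradient coordinates and slightly shrinks the smallest nonzero weights. With $\tau=1/2$, it uses $O(s\log\kappa)$ nonzero weights and $O(\kappa)$ rounds, the rate of uncompressed gradient descent. It assumes neither bounded iterates nor a sparse minimizer.
- **A matching lower bound.** We construct losses with geometrically decaying gradient entries on which every method with a smaller budget, by a constant factor, needs $d^{\Omega(s)}$ queries. The bounds match for every $\tau\le1/2$.
- **Final size versus training size.** A $2s$-sparse $\varepsilon$-stationary point always exists and is easy to find with dense iterates. Exactly sparse gradients also permit training with $O(s)$ weights. For any fixed $\tau>0$, however small, the training budget must grow without bound as $\varepsilon\to0$.

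## 2 Related Work

**Sketching in Federated Learning.** Ivkin et al. (2019) and Rothchild et al. (2020) sketch the updates and allow the model to become dense. MISSION (Aghazadeh et al., 2018) and FPS sketch the model itself. The bound stated for FPS has an error floor containing a term of order $k^{1-2p}L^2W$, where $p$ is the power law exponent and $W$ is an assumed bound on the squared norm of the iterates. It therefore calls for $k$ polynomial in $1/\varepsilon$. The power law assumption comes from Cai et al. (2022), who use it to estimate gradients from few function values.

**Training with Sparse Iterates.** The non-convex guarantee of Lin et al. (2020) has a floor proportional to the squared pruning error. Peste et al. (2021) and Nittala et al. (2026) prove linear convergence of hard thresholding, assuming a sparse minimizer and a concentrated Polyak–Łojasiewicz inequality. Under restricted strong convexity, greedy selection loses a factor $\log(1/\varepsilon)$ in sparsity (Shalev-Shwartz et al., 2010), and this factor can be removed (Axiotis and Sviridenko, 2020). Under compressibility alone, the best earlier bound we know is $O(s\kappa)$, from taking top-$s$ steps and never pruning. We reduce it to $O(s\log\kappa)$ and show that here the logarithm is necessary.

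Our update borrows gradient-based growth and magnitude-based removal from RigL (Evci et al., 2020), and gradual shrinkage of small weights from truncated gradient (Langford et al., 2009). Its support bound is inspired by the analysis of shortest-remaining-time scheduling (Leonardi and Raz, 1997).

**Barriers to Sparse Training.** Evci et al. (2019) give empirical evidence that paths to good sparse networks pass through denser ones. Kumar et al. (2024) give an information-theoretic barrier to pruning at initialization. Neither bounds the model size needed by arbitrary adaptive methods. Hiding relevant directions at random, as we do, is standard in oracle complexity (Carmon et al., 2020). Our use of small, rapid oscillations to control a derivative follows the corrugation idea of Nash (1954); see also Eliashberg and Mishachev (2002).

## 3 Preliminaries

### 3.1 Federated Learning with Sparse Models

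There are $M$ devices with losses $f_m:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1M\sum_m f_m$. We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_0$ for the number of nonzero entries, and $g_I$ for $g$ with the entries outside $I$ set to zero. Define
$$\operatorname{tail}_s(g)=\min_{|I|\le s}\|g-g_I\|.$$
A point $w$ is *$\varepsilon$-stationary* if $\|\nabla f(w)\|\le\varepsilon$.

**Definition 1.** A *$k$-sparse method* is an adaptive, possibly randomized algorithm that queries $f$ and $\nabla f$ only at points with $\|w\|_0\le k$. Its output counts as a query. Its memory and computation are unrestricted.

This covers hard thresholding, pruning with error feedback, and methods such as MISSION and FPS that evaluate gradients at top-$k$ decoded models.

### 3.2 Count Sketch

A count sketch (Charikar et al., 2002) has $\nu$ independent rows of $b$ buckets. In each row, coordinate $i$ is multiplied by a random sign and added to a random bucket. Its estimate $\hat g(i)$ is the median over rows of the sign-corrected bucket contents.

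Sketching is linear, so simultaneous transmission delivers the sketch of the average gradient. As in FPS, the channel adds independent $\mathcal N(0,\sigma^2)$ noise to each bucket, and there is no power constraint. Devices use full local gradients and fresh shared hash functions in every round.

## 4 Federated Sketching with Erosion

Algorithm 1 has two parts. Steps 3 and 5 move the model along the heavy coordinates. Step 6, which we call *erosion*, shrinks the smallest of the other nonzero weights.

> **Algorithm 1: Federated Sketching with Erosion (FSE)**
>
> 1. Set $w_0=0$, $\gamma=\tau\varepsilon/L$ and $\lambda=\varepsilon/(49L\sqrt s)$. Repeat Steps 2–7 for $t=0,1,\dots$
> 2. Devices transmit sketches of $\nabla f_m(w_t)$. The server decodes an estimate $\hat g$ of $\nabla f(w_t)$.
> 3. Let $I$ index the $s$ entries of $\hat g$ of largest magnitude.
> 4. If $\|\hat g_I\|\le1.1\varepsilon$, return $w_t$.
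> 5. Set $y_t=\gamma\hat g_I/\|\hat g_I\|$.
> 6. Let $E$ index the $100s$ nonzero weights outside $I$ of smallest magnitude, or all of them if there are fewer. Set $z_t(i)=\operatorname{sign}(w_t(i))\min\{\lambda,|w_t(i)|\}$ on $E$, and $z_t(i)=0$ elsewhere.
> 7. Set $w_{t+1}=w_t-y_t-z_t$ and broadcast the changed entries.

**Design of the erosion step.** Deleting a weight outright can raise the loss considerably, even if its partial derivative is zero. Shrinking it by $\lambda$ is safe, because the gradient outside $I$ is small. If the weight matters, its derivative eventually becomes heavy, and it is then exempt from erosion.

## 5 Convergence Analysis

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Compressibility).** For an integer $s\ge1$ and some $\tau\in[0,1/2]$, every $w$ satisfies $\operatorname{tail}_s(\nabla f(w))\le\tau\|\nabla f(w)\|$.

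Let $\mathcal F$ be the class of such functions, in all dimensions $d\ge s$. We assume $\kappa=L\Delta/\varepsilon^2\ge2$ throughout.

**Theorem 1.** *Let $f\in\mathcal F$ and $\tau>0$. Suppose that in each round the estimate of $g=\nabla f(w_t)$ satisfies*
$$\|\hat g-g\|_\infty\le\frac{\tau\max\{\|g\|,\varepsilon\}}{10\sqrt s}.\tag{1}$$
*Then FSE returns a $2\varepsilon$-stationary point after at most $5\kappa/\tau$ updates, and every iterate satisfies*
$$\|w_t\|_0\le s+101s\left\lceil\frac{\log(5\kappa/\tau)}{\log(1/\tau)}\right\rceil.$$

**Corollary 1.** *Use $b=4000s$ buckets and $\nu=\lceil8\ln(d(1+5\kappa/\tau)/\delta)\rceil$ rows, and average $\max\{1,\lceil4000s\sigma^2/(\tau\varepsilon)^2\rceil\}$ transmissions of each sketch. Then the conclusion of Theorem 1 holds with probability at least $1-\delta$.*

**Remarks.**

- Assumption 2 is used only at the iterates, and only for the average loss. The device losses may be arbitrarily heterogeneous.
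- One may always run FSE with a larger $\tau$. Taking $\tau=1/2$ gives $10\kappa$ updates and $O(s\log\kappa)$ weights. For exactly $s$-sparse gradients, taking $\tau=1/\kappa$ gives $5\kappa^2$ updates and $O(s)$ weights.

## 6 Optimality of the Model Size

Our main technical result shows that no method can use a substantially smaller model.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k\ge s\ge3$, $\tau\in(0,1/2]$, $d\ge66k$ and $\kappa\ge\tau^{-Ck/s}$. For every $k$-sparse method making $Q$ queries, there is an $f\in\mathcal F$ on $\mathbb R^d$ such that*
$$\Pr[\text{some query is $\varepsilon$-stationary}]\le Q\,(66k/d)^{\lceil s/48\rceil}.$$
*Moreover, $f$ satisfies the stronger condition*
$$\operatorname{tail}_{js}(\nabla f(w))\le\tau^j\|\nabla f(w)\|\qquad\text{for all }w\in\mathbb R^d,\ j\ge1.\tag{2}$$

Let $k^\star$ be the least $k$ for which some $k$-sparse method finds an $\varepsilon$-stationary point of every $f\in\mathcal F$ with probability at least $1/2$, using a number of queries independent of $d$.

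**Theorem 3.** *For all $s\ge3$, $\tau\in[0,1/2]$ and $\kappa\ge2$,*
$$k^\star=\Theta\Big(s+\frac{s\log\kappa}{\log(1/\tau)}\Big),$$
*with absolute constants. The second term is zero when $\tau=0$.*

The solutions themselves are smaller. The next statement adapts the familiar argument that bounds the support of the Lasso through its optimality conditions (see Bickel et al., 2009).

**Proposition 1.** *Let $f\in\mathcal F$. Run proximal gradient descent on $f+\frac{\varepsilon}{2\sqrt s}\|\cdot\|_1$ from $0$ with step size $1/L$. Within $\lceil3200\kappa\rceil$ steps it visits an $\varepsilon$-stationary point of $f$ with at most $2s$ nonzero entries.*

**Remarks.**

- For $k$ above a large constant multiple of $s$, Theorem 3 identifies the optimal worst-case error floor of $k$-sparse training: $\|\nabla f\|^2=L\Delta\,\tau^{\Theta(k/s)}$. It is exponentially small in $k$, but positive for $\tau>0$ even without noise or bias.
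- The exponent in Theorem 2 has the right order. The point in Proposition 1 has $\ell_1$ norm at most $2\sqrt s\Delta/\varepsilon$. Applying this with $\varepsilon/2$, a grid search over $2s$-sparse points succeeds in $(ds\kappa)^{O(s)}$ queries.
- Because of (2), the logarithm is also necessary under power law decay of any exponent, with a large enough leading constant. The same holds under the soft sparsity measured by Gattani et al. See Appendix C.

## 7 Conclusion

Compressible gradients do guarantee a small model. The final model needs $O(s)$ weights, while training it sparsely requires an additional factor of order $1+\log\kappa/\log(1/\tau)$, which FSE attains. These are worst-case results, with unoptimized constants and no experimental evaluation. We have not treated mini-batch noise or local epochs. We also leave open whether the optimal model size and $O(\kappa)$ rounds can be attained together as $\tau\to0$.

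# Appendix

Appendix A proves Corollary 1. Appendix B proves the theorems and Proposition 1. Appendix C treats other notions of compressibility.

## A Count Sketch

Condition on the past, which fixes $g=\nabla f(w_t)$, and put $G=\max\{\|g\|,\varepsilon\}$. Fix a coordinate and a row. The coordinate collides with another of the $s$ largest entries with probability at most $1/4000$. The remaining entries and the averaged channel noise contribute a centered error of variance at most $2\tau^2G^2/(4000s)$. By Chebyshev's inequality, this error exceeds $\tau G/(10\sqrt s)$ with probability at most $1/20$.

Each row therefore fails with probability below $1/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-\nu/8}$. A union bound over $d$ coordinates and at most $1+5\kappa/\tau$ rounds gives (1). ∎

## B Theoretical Proofs

### B.1 Proof of Lemma 1

The support bound uses no property of the loss.

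**Lemma 1.** *For any sequence of estimates and any $t\ge1$, FSE satisfies $\|w_t\|_0\le s+101s\lceil\log t/\log(1/\tau)\rceil$.*

**Proof.** Let $\Phi_j(w)=\min_{|U|\le j}\|w-w_U\|_1$. In any round $t'$, at most $s$ entries join the support, and $\Phi_j$ grows by at most $\|y_{t'}\|_1\le\gamma\sqrt s$.

Suppose $\|w_{t'}\|_0\ge j+101s$. Then $|E|=100s$, and at least $j$ entries outside $E$ are as large in magnitude as every entry in $E$. A minimizing set $U$ can thus be chosen disjoint from $E$, which gives
$$\Phi_j(w_{t'+1})\le\Phi_j(w_{t'})+\gamma\sqrt s-\|z_{t'}\|_1.\tag{3}$$

Let $n=\lceil\log t/\log(1/\tau)\rceil$, and suppose for contradiction that $\|w_t\|_0>s+101sn$. For $0\le i\le n$, let $t_i$ be the last time before $t$ with $\|w_{t_i}\|_0\le101si$, and put $D_i=t-t_i$. Then $t_0\le\dots\le t_n$, and every $D_i\ge2$.

Fix $i<n$ and take $j=101si$. Inequality (3) applies in rounds $t_{i+1}+1,\dots,t-1$. These rounds contain
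$$100s(D_{i+1}-1)\ge50sD_{i+1}$$
erosions of individual entries. Between times $t_{i+1}$ and $t$, the support has at most $sD_{i+1}$ arrivals and ends larger than it began. Hence at most $sD_{i+1}$ erosions set an entry to zero. Each of the others removes exactly $\lambda$. Since $\Phi_j(w_{t_i})=0$,
$$0\le\Phi_j(w_t)\le\gamma\sqrt s\,D_i-49s\lambda D_{i+1}.$$
As $49s\lambda=\gamma\sqrt s/\tau$, we obtain $D_{i+1}\le\tau D_i$. Thus $2\le D_n\le\tau^nt\le1$, a contradiction. ∎

### B.2 Proof of Theorem 1

Write $g=\nabla f(w_t)$ and $\eta=\|\hat g-g\|_\infty$. If $\|g\|\le\varepsilon$, then (1) gives $\|\hat g_I\|\le1.05\varepsilon$, and the algorithm stops.

Otherwise $\sqrt s\,\eta\le\tau\|g\|/10\le\|g\|/20$. Let $I^*$ index the $s$ largest entries of $g$. Then
$$\|\hat g_I\|\ge\|\hat g_{I^*}\|\ge\Big(\frac{\sqrt3}2-\frac1{20}\Big)\|g\|.$$
In particular, stopping implies $\|g\|\le2\varepsilon$. If the algorithm continues, then
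$$\langle g,y_t\rangle\ge\gamma(\|\hat g_I\|-\sqrt s\,\eta)\ge\tfrac34\gamma\|g\|.$$

Match each $i\in I^*\setminus I$ with a distinct $i'\in I\setminus I^*$. Then $|g(i)|\le|g(i')|+2\eta$, so $\|g-g_I\|\le\tau\|g\|+2\sqrt s\,\eta\le1.2\tau\|g\|$. Since $z_t$ vanishes on $I$ and $\|z_t\|\le10\sqrt s\lambda$,
$$|\langle g,z_t\rangle|\le\tfrac{12}{49}\gamma\|g\|\le\tfrac14\gamma\|g\|.$$
The vectors $y_t$ and $z_t$ have disjoint supports, so smoothness gives
$$f(w_{t+1})\le f(w_t)-\frac{\gamma\varepsilon}2+\frac L2(\gamma^2+\|z_t\|^2).$$

Suppose $T$ updates are made. Summing $\|w_{t+1}\|_1\le\|w_t\|_1+\gamma\sqrt s-\|z_t\|_1$ yields
$$\sum_{t<T}\|z_t\|^2\le\lambda\sum_{t<T}\|z_t\|_1\le\lambda T\gamma\sqrt s=\frac{T\gamma\varepsilon}{49L}.$$
Therefore
$$\Delta\ge T\gamma\varepsilon\Big(\frac12-\frac\tau2-\frac1{98}\Big)\ge\frac{T\gamma\varepsilon}5,$$
so $T\le5\kappa/\tau$. Lemma 1 gives the support bound. ∎

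### B.3 Proof of Lemma 2

We first build a bounded function whose gradient is large and compressible at every sparse point, after rescaling. Its variables are a scalar $u$ and blocks $x_1,\dots,x_n\in\mathbb R^r$.

The idea is to make $u$ the heavy coordinate wherever possible. A bounded function cannot increase in $u$ at a fixed rate, so it needs intervals where it drops. On those intervals we make block $x_1$ heavy. When an algorithm fills in $x_1$, the drop moves elsewhere and is replaced by a rapidly oscillating copy of the construction on the remaining blocks.

For a smooth function $h$, let $|h|_*$ be the largest of $\sup|h|$, $\sup\|\nabla h\|$ and $\sup\|\nabla^2h\|_{\rm op}$. We have $|hh'|_*\le4|h|_*|h'|_*$. A linear change of variables of norm at most $K$, where $K\ge1$, multiplies $|h|_*$ by at most $K^2$.

**Block statistics.** Fix smooth nondecreasing functions $\pi$ and $\phi$ as follows. The function $\pi$ equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. The function $\phi$ satisfies $|\phi|\le1$, $\phi(t)=t$ for $|t|\le2/3$, and $\phi'(t)=0$ for $|t|\ge1$. For $v\in\mathbb R^r$, define
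$$o^\pm(v)=\frac1r\sum_i\pi(\pm\sqrt r\,v_i),\qquad o=o^++o^-,\qquad q=\pi\circ o,\qquad\ell(v)=\frac1r\sum_i\phi(\sqrt r\,v_i).$$
Their $|\cdot|_*$ norms are bounded independently of $r$. The function $o$ measures occupancy, and $o(v)\le\|v\|_0/r$. If $q(v)<1$, then $o(v)<2/3$, so more than $r/3$ coordinates have $|\sqrt r\,v_i|<2/3$. On these coordinates $\partial_i\ell=1/\sqrt r$. Hence
$$q(v)<1\quad\Longrightarrow\quad\|\nabla\ell(v)\|\ge1/2.\tag{4}$$

**One level.** Fix a smooth $1$-periodic $\beta\ge0$ that vanishes at distance at least $1/8$ from the integers and has $\int_0^1\beta=2$. Then $S(u)=\int_0^u(2-\beta)$ is periodic. Set
$$V(u,v)=A\ell(v)+(1-q(v))S(u)+q(v)S(u-\tfrac12),\qquad\alpha(u,v)=q(v)\beta(u-\tfrac12).$$
Direct differentiation gives
$$\partial_uV=2-(1-q(v))\beta(u)-\alpha.\tag{5}$$
By (4), we can choose the absolute constant $A$ so that
$$q(v)<1\quad\Longrightarrow\quad\|\nabla_vV\|\ge\max\beta\ge2.\tag{6}$$

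**Recursion.** Let $B\ge1$ be an absolute bound on $|V|_*$ and $|\alpha|_*$. Put $N=4B^2$, $\theta=\tau/8$ and $K=4BN/\theta$. Define $P_0=0$ and
$$P_n(u,x_1,\dots,x_n)=V(u,x_1)+\frac{\alpha(u,x_1)}N\,P_{n-1}(Nu,Kx_2,\dots,Kx_n).$$
By induction, $|P_n|\le B+\frac12\le2B$, and likewise $\|\nabla_{x_1}P_n\|\le2B$. Also $|P_n|_*\le B+K^2|P_{n-1}|_*$, so $|P_n|_*\le\tau^{-O(n)}$.

Call $x=(x_1,\dots,x_n)$ *unfilled* if $o(K^{a-1}x_a)\le1/3$ for some $a$.

**Lemma 2.** *Suppose $x$ is unfilled and $D:=1-\partial_uP_n(u,x)>0$. Put $G_i=\|\nabla_{x_i}P_n(u,x)\|$. Then there is an index $a\in\{1,\dots,n\}$ with*
$$\theta^{a-1}G_a\ge\max\{1,D\},\qquad G_i\le\theta^{a-i}G_a\ \ (i<a),\qquad G_i=0\ \ (i>a).$$

**Proof.** We use induction on $n$. For $n=0$ there are no unfilled points. For $n\ge1$, let $D'$ and $G_i'$ be the corresponding quantities for $P_{n-1}$ at $(Nu,Kx_2,\dots,Kx_n)$. From (5) and $|\partial_u\alpha\cdot P_{n-1}|/N\le1/2$, we get
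$$D+\tfrac12\le(1-q(x_1))\beta(u)+\alpha D'.\tag{7}$$

*Case 1: $(1-q(x_1))\beta(u)>0$.* Then $\beta(\cdot-\frac12)$ vanishes near $u$, so locally $\alpha=0$ and $P_n=V$. By (7), $D\le\max\beta$. By (6), the claim holds with $a=1$.

*Case 2: $(1-q(x_1))\beta(u)=0$.* Now $\alpha D'\ge D+\frac12$, so $\alpha>0$ and $D'>0$. Since $\alpha>0$, we have $o(x_1)>1/3$, and so $(Kx_2,\dots,Kx_n)$ is unfilled. Let $a'$ be the index given by induction, and put $a=a'+1$.

For $i\ge2$ we have $G_i=(\alpha K/N)G'_{i-1}$, so the required relations among these blocks are inherited. Moreover,
$$\theta^{a-1}G_a=4B\alpha\,\theta^{a'-1}G'_{a'}\ge4B\alpha D'\ge4B(D+\tfrac12)\ge\max\{2B,D\}.$$
Since $2B\ge\max\{1,G_1\}$, the remaining inequalities follow. ∎

### B.4 Proof of Lemma 3

Lemma 2 says nothing about points where every block is filled. To obtain compressibility everywhere, we add a block $v$ that is invisible from sparse points.

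**Lemma 3.** *For all $r,n\ge1$, there are smooth functions $H(u,x,v)$ and $H_0(u,x)$, with $v\in\mathbb R^r$, such that:*

1. *$|H|_*\le\tau^{-C_1n}$ for an absolute constant $C_1$.*
2. *Everywhere, $\operatorname{tail}_{j(2r+1)}(\nabla H)\le\tau^j\|\nabla H\|$ for all $j\ge1$.*
3. *If $\|x\|_0<nr/6$ and $\|v\|_0<r/12$, then $H=H_0$ near $(u,x,v)$, and $\|\nabla H(u,x,v)\|\ge1/2$.*

**Proof.** Let $\chi(x)=\prod_{a=1}^n\pi(2o(K^{a-1}x_a))$. It equals $1$ unless $x$ is unfilled. Forming the product first and then rescaling the blocks shows that $|\chi|_*\le\tau^{-O(n)}$. Choose $\Gamma=\tau^{-O(n)}\ge1$ bounding both $|P_n|_*$ and $|\chi|_*$, and put $\omega=\theta^n/\Gamma$.

Define
$$h(v)=A'\big[\pi(4o^+(v))(1+\ell(v))-\pi(4o^-(v))(1-\ell(v))\big],$$
where the absolute constant $A'$ satisfies $A'/2\ge1+(2B+1)\sup\|\nabla q\|$. In each coordinate, $o^+$ and $\ell$ are nondecreasing and $o^-$ is nonincreasing. Since $|\ell|\le1$, we have, coordinatewise,
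$$\nabla h\ge A'\big[\pi(4o^+)+\pi(4o^-)\big]\nabla\ell\ge0.\tag{8}$$
If $q(v)>0$, then one of $o^\pm(v)$ exceeds $1/6$, and so $\nabla h\ge A'\nabla\ell$.

With $\Lambda=4\Gamma\theta^{-n}/\omega$, set
$$F(u,x,v)=(1-q(v))\big[P_n(u,x)+\omega\chi(x)\ell(v)\big]+h(v),$$
$$H(u,x,v)=F(\Lambda u,x,\Lambda v),\qquad H_0(u,x)=P_n(\Lambda u,x).$$
Property 1 follows from the product and rescaling rules. We also have $\|\nabla_xF\|\le2\Gamma$ and
$$\nabla_vF=\nabla h+(1-q)\omega\chi\nabla\ell-[P_n+\omega\chi\ell]\nabla q.\tag{9}$$

Fix an argument $(u,x,v)$ of $F$, and let $g=(\Lambda\partial_uF,\nabla_xF,\Lambda\nabla_vF)$ be the corresponding gradient of $H$. We claim:

> $(*)$ Apart from at most one exceptional block, the $x$-blocks of $g$ can be listed so that the $j$-th has norm at most $(\tau/2)^j\|g\|$.

If $q(v)=1$, then $\nabla_xF=0$ and $(*)$ is immediate. Next, $\|\nabla_{(u,v)}F\|\ge\omega/2$ in each of the following cases.

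- **$0<q(v)<1$.** By (4) and (8), the sum of the first two terms of (9) has norm at least $A'/2$. The last term has norm at most $A'/2-1$.
- **$q(v)=0$ and $x$ is not unfilled.** Here $\nabla q=0$ and $\chi=1$. So $\nabla_vF\ge\omega\nabla\ell\ge0$ coordinatewise, and (4) applies.
- **$q(v)=0$ and $\partial_uP_n\ge1$.** Here $\partial_uF\ge1$.

In these three cases $\|g\|\ge\Lambda\omega/2=2\Gamma\theta^{-n}\ge2$. Every $x$-block then has norm at most $\theta^n\|g\|$, which gives $(*)$.

In the remaining case, $q(v)=0$, $x$ is unfilled and $\partial_uP_n<1$. Take $a$ from Lemma 2. Since $\|\nabla_xF-\nabla_xP_n\|\le\omega\Gamma=\theta^n$ and $G_a\ge1$,
$$\|g\|\ge G_a/2\ge1/2.$$
Make block $a$ exceptional, and list the others as $a-1,\dots,1,a+1,\dots,n$. The $j$-th has norm at most
$$\theta^jG_a+\theta^n\le4\theta^j\|g\|\le(\tau/2)^j\|g\|.$$
This proves $(*)$.

For property 2, delete $u$, $v$, the exceptional block and the first $j-1$ listed blocks. These comprise at most $j(2r+1)$ coordinates. What remains has norm at most $\sum_{i\ge j}(\tau/2)^i\|g\|\le\tau^j\|g\|$.

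Under the hypotheses of property 3, some $x$-block has occupancy below $1/6$ at every scale, so $\chi$ vanishes near $x$. Also $o(\Lambda v)<1/12$, so $q$ and $h$ vanish near $\Lambda v$. Hence $H=H_0$ locally. We showed above that $\|g\|\ge1/2$ whenever $q=0$. ∎

### B.5 Proof of Theorem 2

Set $r=\lfloor(s-1)/2\rfloor\ge s/4$ and $n=\lfloor6k/r\rfloor+1$. Then
$$2r+1\le s,\qquad k<nr/6,\qquad nr+1\le7k,\qquad n\le25k/s.$$
Use the first $nr+1$ coordinates of $w$ for $(u,x)$. Let $J$ be a uniformly random $r$-subset of the remaining coordinates, of which there are at least $d/2$. Let $H_J(w)$ be $H$ with $v$ read from the coordinates in $J$. With $\Gamma'=\tau^{-C_1n}$, define
$$f_J(w)=\frac{9\varepsilon^2\Gamma'}L\,H_J\Big(\frac{Lw}{3\varepsilon\Gamma'}\Big),$$
and define $f_0$ from $H_0$ in the same way.

By Lemma 3, $\nabla f_J$ is $L$-Lipschitz and satisfies (2). Furthermore,
$$f_J(0)-\inf f_J\le18\varepsilon^2\Gamma'^2/L\le\Delta$$
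when $C=50C_1+5$. Thus $f_J\in\mathcal F$.

Call a $k$-sparse point a *hit* if its support meets $J$ in at least $j=\lceil r/12\rceil\ge\lceil s/48\rceil$ coordinates. By property 3, at any $k$-sparse point that is not a hit, $f_J$ agrees locally with $f_0$ and $\|\nabla f_J\|\ge3\varepsilon/2$. A fixed $k$-sparse point is a hit with probability at most
$$\binom rj\Big(\frac{2k}d\Big)^j\le\Big(\frac{24ek}d\Big)^j\le\Big(\frac{66k}d\Big)^{\lceil s/48\rceil}.$$

Fix the random seed of the method and run it on $f_0$. Its $Q$ queries do not depend on $J$. If none is a hit, the run on $f_J$ is identical and contains no $\varepsilon$-stationary point. A union bound gives the claimed probability on average over the seed and $J$, and hence for some fixed $J$. ∎

Since the agreement is local, the same proof applies to methods that receive derivatives of every order.

### B.6 Proof of Theorem 3

For the upper bound, apply Theorem 1 with exact gradients and accuracy $\varepsilon/2$. If $\tau=0$, replace it by $1/\kappa$.

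For the lower bound, first consider $f(w)=\frac L2\sum_{i\le s}(w(i)-a)^2$ with $Lsa^2/2=\Delta$. Its gradients are $s$-sparse. Every $w$ with $\|w\|_0\le s/2$ has $\|\nabla f(w)\|^2\ge L\Delta>\varepsilon^2$. So $k^\star>s/2$, which suffices if $\log\kappa/\log(1/\tau)<C$.

Otherwise, apply Theorem 2 with $k=\lfloor s\log\kappa/(C\log(1/\tau))\rfloor\ge s$ and let $d\to\infty$. This gives $k^\star>k$. ∎

### B.7 Proof of Proposition 1

Put $\mu=\varepsilon/(2\sqrt s)$. A proximal step $w\mapsto w^+$ minimizes an $L$-strongly convex upper bound on $f+\mu\|\cdot\|_1$ that is tight at $w$. It therefore lowers this objective by at least $\frac L2\|w^+-w\|^2$. The total decrease is at most $\Delta$, so one of the first $\lceil3200\kappa\rceil$ steps has $2L\|w^+-w\|\le\varepsilon/20$.

The optimality condition for that step is $L(w-w^+)-\nabla f(w)=\mu\xi$ with $\xi\in\partial\|w^+\|_1$. Hence $g=\nabla f(w^+)$ satisfies $\|g+\mu\xi\|\le\varepsilon/20$. Since $\|\xi\|_\infty\le1$, Assumption 2 gives
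$$\frac{\sqrt3}2\|g\|\le\mu\sqrt s+\frac\varepsilon{20},$$
so $\|g\|\le0.64\varepsilon$. Finally, $|\xi(i)|=1$ on the support of $w^+$. Thus $\mu\sqrt{\|w^+\|_0}\le0.69\varepsilon$, which implies $\|w^+\|_0\le2s$. ∎

## C Gradient Compressibility

Let $|g|_{(i)}$ be the $i$-th largest magnitude in $g$. We take $\tau=1/2$ here. Both lower-bound instances used for Theorem 3 satisfy (2).

**Soft sparsity.** Gattani et al. measure $sp(g)=\|g\|_1^2/\|g\|^2$. If the $s$ largest entries of $g$ have $\ell_1$ mass $m$, then
$$\operatorname{tail}_s(g)^2\le\frac ms(\|g\|_1-m)\le\frac{\|g\|_1^2}{4s}.$$
So $sp(g)\le s$ implies Assumption 2. Conversely, (2) gives
$$\|g\|_1\le\sqrt s\sum_{j\ge0}\operatorname{tail}_{js}(g)\le2\sqrt s\,\|g\|,$$
that is, $sp(g)\le4s$. For gradients of soft sparsity at most $s$, with $s\ge12$, the optimal training size is therefore $\Theta(s\log\kappa)$.

**Power laws.** Suppose $|g|_{(i)}\le R\,i^{-p}\|g\|$ with $p>1/2$. Summing the tail gives Assumption 2 with $s=O_p(R^{2/(2p-1)})$. Conversely, (2) gives
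$$|g|_{(i)}\le\sqrt{2/i}\,\operatorname{tail}_{\lfloor i/2\rfloor}(g)\le\sqrt{2/i}\;2^{-\lfloor i/(2s)\rfloor}\|g\|\le C_p\,s^{p-1/2}i^{-p}\|g\|.$$
For $R$ above a constant depending on $p$, the optimal training size is therefore $\Theta_p(R^{2/(2p-1)}\log\kappa)$.

Some restriction on $R$ is needed in the lower bound, because the normalization $R=1$ is degenerate when $p\ge1$. A tie between the two largest entries of a nonzero gradient would force
$$1\le2\cdot4^{-p}+\sum_{i\ge3}i^{-2p}<1.$$
The leading coordinate then cannot change along a path on which the gradient is nonzero, and descent along that single coordinate reaches an $\varepsilon$-stationary point.
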